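\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Adversarial Classification: How Long the Geometric Flow Stays Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Garc\'ia Trillos and Murray proposed to compute optimal adversarial classifiers by evolving the Bayes boundary as the adversary's budget $\e$ grows. They proved that this gives global minimizers on an unspecified small interval, and in dimension $d\ge2$ only if the evolution is assumed to have a regular solution. We remove that assumption and make the interval explicit. Our formula for its length does not involve the ambient dimension, and it is sharp in all of its parameters up to an absolute constant. Under a monotone likelihood ratio condition we also remove the smallness of $\e$, for every norm: a weak form of the necessary condition has exactly one solution, which moves continuously from the Bayes boundary and describes all global minimizers. For Gaussian-smoothed separable data this covers every budget below the margin. For the Euclidean norm these weak solutions are classical curves in the plane, but can be singular in each dimension $d\ge3$.
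\end{abstract}

\maketitle

\noindent\textbf{\textit{Keywords and phrases.}} adversarial learning, classification, geometric flow, curvature estimates, optimal transportation

\section{Introduction}

An adversary who may move each input by a distance $\e$ turns binary classification into a nonlocal geometric problem. Write $f_i=w_i\rho_i$ for the density of class $i\in\{0,1\}$ multiplied by its prior probability. When $\e=0$ the best decision region is the Bayes set $\{f_1>f_0\}$. When $\e>0$ there is no such formula. Garc\'ia Trillos and Murray \cite{GTM} showed that, for Euclidean attacks, a sufficiently regular optimal boundary with outer normal $\nu$ and principal curvatures $\kappa_i$ satisfies
\begin{equation}\label{eq:nec}
f_0(z+\e\nu)\prod_{i=1}^{d-1}(1+\e\kappa_i)-f_1(z-\e\nu)\prod_{i=1}^{d-1}(1-\e\kappa_i)=0.
\end{equation}
The derivative of \eqref{eq:nec} with respect to $\e$ is an evolution equation, which can be started at the Bayes boundary.

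The main result of \cite{GTM} is that this evolution produces global minimizers for all sufficiently small $\e$, provided $f_0$ and $f_1$ cross transversally. For $d=1$ this is their Theorem 5.4. For $d\ge2$ it is their Theorem 6.4, in which the existence of a regular solution is a hypothesis. They list as open problems the removal of this hypothesis, the size of the admissible range of $\e$, and the treatment of other norms. The range of $\e$ matters because in applications the budget is prescribed and the dimension is large.

Our first result settles the existence question and finds the range that can be guaranteed. We state it informally here; see Theorem \ref{thm:main} and Example \ref{ex:sharp}.

\begin{theorem}\label{thm:inf1}
Suppose that, within distance $R$ of a compact Bayes boundary, the two log-densities have gradients at most $L$ and Hessians at most $m/R$, and their difference has gradient at least $m$. Then the evolution equation has a classical solution for
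\[
0<\e\le\e_0=c\,\frac{mR^2}{n+LR}.
\]
This solution is a global minimizer, and every minimizer agrees with it near the Bayes boundary. Here $c$ is an absolute constant and $n\le d$ is an effective dimension, defined by a trace norm. The formula for $\e_0$ is optimal up to the value of $c$.
\end{theorem}

The hypotheses on the densities in \cite[Theorem 6.4]{GTM} imply those of Theorem \ref{thm:inf1}. Since $\e_0$ is optimal, going further requires more structure. Our second result uses monotonicity in one direction; see Theorem \ref{thm:large} and Proposition \ref{prop:sing}.

\begin{theorem}\label{thm:inf2}
Let attacks be measured in any norm, and let $\bar\e>0$ be arbitrary. Suppose that $\nabla\log f_0(y)-\nabla\log f_1(x)$ is bounded and has uniformly positive last coordinate for $\|x-y\|\le2\bar\e$. Then for every $0<\e\le\bar\e$ a weak form of \eqref{eq:nec} has exactly one solution among entire graphs. It depends continuously on $\e$, starts at the Bayes boundary, and describes all global minimizers. For the Euclidean norm it solves \eqref{eq:nec} classically if $d=2$, and it can be singular if $d\ge3$.
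\end{theorem}

For instance, take two arbitrary compactly supported distributions with disjoint convex hulls, and add Gaussian noise of any variance. Theorem \ref{thm:inf2} then applies to every budget below half the distance between the hulls. For two point masses, this is exactly the budget at which a constant classifier becomes optimal.

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:setup} sets up the problem. Section \ref{sec:nec} solves the necessary condition, and Section \ref{sec:global} proves Theorem \ref{thm:inf1}. Section \ref{sec:large}, which depends only on Section \ref{sec:setup}, proves Theorem \ref{thm:inf2}. Section \ref{sec:concl} lists remaining questions. The classical facts that we use are stated in the Appendix.

\section{Related literature}\label{sec:lit}

\subsection{Adversarial learning}
The link between adversarial risk and optimal transport is due to \cite{BCM,PJ} and was extended to unbalanced classes in \cite{GTM}. We use the version in \cite{FN}. Bungert, Garc\'ia Trillos and Murray \cite{BGM} obtained Euclidean minimizers with $C^{1,1/3}$ boundary, and gave examples of irregular behavior for atomic data. That amount of regularity does not give a meaning to \eqref{eq:nec}.

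The closest quantitative results are those of Morris and Murray \cite{MM} and of Morris, Murray and Stinson \cite{MMS}. The latter prove that minimizers lie within distance $O(\e)$ of a regular Bayes classifier, with a constant linear in $d$, and they allow general norms. Their argument is designed to avoid any regularity of the minimizer, and it does not construct the flow. Under our hypotheses, Theorem \ref{thm:main} recovers the Euclidean rate, with $n$ in place of $d$, and identifies the minimizer.

Frank \cite{F1} introduced uniqueness up to degeneracy and, for $d=1$, proved necessary conditions at every budget. In \cite{F2} she showed that this kind of uniqueness governs the consistency of convex surrogate losses, and asked which distributions have it. Theorem \ref{thm:large} gives a class that does, in every dimension and norm.

\subsection{Geometric flows and PDE methods}
Bungert, Laux and Stinson \cite{BLS} derive weighted mean curvature flow as a vanishing-budget limit of an iterated training scheme. Here the budget itself plays the role of time.

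Several of our tools are borrowed. Certifying optimality by transport along normal rays is the idea of \cite{GTM}. Comparing risks through a map and its Jacobian appears, for dilations of balls, in \cite{MMS}, as does a heuristic version of the extremal point argument that we use to find the initial velocity. Our curvature estimate follows the maximum principle method of Caffarelli, Nirenberg and Spruck \cite{CNS}; what is specific here is its use on two parallel surfaces, with constants free of the dimension. Comparing a minimizer with its translates is standard for total variation problems (see \cite{Mer}). Our singular example follows Loeper's strategy \cite{Loe} of approximating an obstruction made of finitely many points by smooth densities.

\section{Problem setup}\label{sec:setup}

Let $\mu_i=f_i\,dx$, with $\mu_i(\R^d)=w_i$ and $w_0+w_1=1$. We write $\rho=f_0+f_1$ and, where the densities are positive,
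\[
\ell_i=\log f_i,\qquad g=\ell_0-\ell_1.
\]
Throughout the paper $r=2\e$. Distances are taken in the adversary's norm $\|\cdot\|$, which in Sections \ref{sec:nec} and \ref{sec:global} is the Euclidean norm $|\cdot|$. For a symmetric matrix, $|\cdot|_\op$ is the operator norm and $|\cdot|_1$ is the sum of the absolute values of the eigenvalues.

A Borel set $A$ represents the classifier $\one_A$. For $\e>0$ its \emph{safe sets} and its adversarial risk are
\[
E_A=\{x:\dist(x,A^c)>\e\},\qquad F_A=\{y:\dist(y,A)>\e\},\qquad \RR_\e(A)=\mu_1(E_A^c)+\mu_0(F_A^c).
\]
Positive level sets of a distance function are Lebesgue null, so open and closed attack balls give this same risk. Considering the midpoint of $x$ and $y$ shows that
\begin{equation}\label{eq:sep}
\|x-y\|>r\qquad\text{for all }x\in E_A,\ y\in F_A.
\end{equation}
We also note that
\begin{equation}\label{eq:ae}
O\text{ open and }O\setminus E_A\text{ null}\quad\Longrightarrow\quad O\subset E_A,
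\end{equation}
and likewise for $F_A$. Indeed, $\dist(\cdot,A^c)\ge\e$ on $O$ by continuity, and a distance function has no positive local minimum.

\subsection{Duality principle and certificates of optimality}

\begin{lemma}\label{lem:cert}
Let $T$ be a $C^1$ diffeomorphism of $\R^d$ with $\|T(x)-x\|\le r$ for $\mu_1$-a.e.\ $x$, and put $\tilde f=(f_0\circ T)|\det DT|$. Then $\RR_\e(A)\ge\int\min(f_1,\tilde f)$ for every $A$. If equality holds, then $x\in E_A$ for a.e.\ $x\in\{f_1>\tilde f\}$, and $T(x)\in F_A$ for a.e.\ $x\in\{\tilde f>f_1\}$.
\end{lemma}

\begin{proof}
A change of variables gives $\RR_\e(A)=\int(f_1\one_{x\notin E_A}+\tilde f\,\one_{T(x)\notin F_A})\,dx$. By \eqref{eq:sep}, at least one indicator equals $1$ at $\mu_1$-a.e.\ point. Both claims follow pointwise.
\end{proof}

In Section \ref{sec:large} we also need strong duality \cite[Theorem 1]{FN}, in the form restated in \cite{F1}. It says that $\RR_\e$ has a Borel minimizer, and that there are measures $\mu_i^*$, obtained by transporting $\mu_i$ a distance at most $\e$, with $(\mu_0^*\wedge\mu_1^*)(\R^d)=\min\RR_\e$.

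\begin{lemma}\label{lem:plan}
There is a measure $\pi$ on $\{(x,y):\|x-y\|\le r\}$, with $x$-marginal at most $\mu_1$ and $y$-marginal at most $\mu_0$, such that the following holds for every minimizer $A$. The $x$-marginal equals $\mu_1$ on $E_A^c$, the $y$-marginal equals $\mu_0$ on $F_A^c$, and $\pi$-a.e.\ exactly one of $x\in E_A$ and $y\in F_A$ holds.
\end{lemma}

\begin{proof}
Gluing the two transports along $\mu_0^*\wedge\mu_1^*$ gives a measure $\pi$ of mass $\min\RR_\e$ with the required support and marginal bounds. By \eqref{eq:sep},
\[
\min\RR_\e\le\pi(x\notin E_A)+\pi(y\notin F_A)\le\mu_1(E_A^c)+\mu_0(F_A^c).
\]
For a minimizer both inequalities are equalities, which is the claim.
\end{proof}

\section{Necessary conditions and their solvability}\label{sec:nec}

\begin{assumption}\label{ass:A}
The set $A_0$ is open with nonempty compact boundary $\Gamma$, with $f_1\ge f_0$ a.e.\ in $A_0$ and $f_1\le f_0$ a.e.\ outside. There are $m,L,R>0$ and $n\ge1$ such that the following hold on $U=\{\dist(\cdot,\Gamma)<R\}$.
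\begin{enumerate}[(i)]
\item Regularity: $\ell_i\in C^2(U)$, $|\nabla\ell_i|\le L$ and $|D^2\ell_i|_\op\le m/R$.
\item Non-degeneracy: $A_0\cap U=\{x\in U:g(x)<0\}$ and $|\nabla g|\ge m$.
\item Effective dimension: $|D^2\ell_0(y)-D^2\ell_1(x)|_1\le2nm/R$ for $x,y\in U$ with $|x-y|\le R$.
\end{enumerate}
\end{assumption}

Condition (iii) follows from (i) if $n=d$. No regularity is required outside $U$.

\begin{remark}
In \cite[Theorem 6.4]{GTM} the densities are $C^2$ with bounded derivatives, and $|\nabla(f_0-f_1)|\ge c_0>0$ on $\Gamma$. Each unit ball centered on $\Gamma$ then carries a fixed amount of $\int|f_0-f_1|$, so $\Gamma$ is compact. Also $f_0=f_1>0$ on $\Gamma$, because the gradient of a nonnegative function vanishes at its zeros. Hence Assumption \ref{ass:A} holds with $n=d$, suitable $m$ and $L$, and small $R$.
\end{remark}

We work with the inner parallel surface $M=\{z-\e\nu\}$ of the decision boundary. Let $S=D\nu$ be the shape operator of $M$, and from now on let $\kappa_i$ be its eigenvalues. The decision boundary has curvatures $\kappa_i/(1+\e\kappa_i)$. Thus, when $I+rS>0$, equation \eqref{eq:nec} is the case $\lambda_i=\ell_i$ of
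\begin{equation}\label{eq:M}
\log\det(I+rS)=\lambda_1(x)-\lambda_0(y),\qquad y=x+r\nu(x),\quad x\in M.
\end{equation}
We shall solve \eqref{eq:M} by deforming $(r,\lambda_0,\lambda_1)$. For $d=1$, hypersurfaces are finite sets and all curvature terms below are absent.

Rescaling space replaces $(m,L,R,\e)$ by $(mR,LR,1,\e/R)$, so \emph{in the proofs we take $R=1$}. The letter $C$ denotes absolute constants, and $\eta\in(0,1)$ is a sufficiently small absolute constant.

\subsection{Geometry near the Bayes boundary}
The outer normal of $\Gamma$ is $N=\nabla g/|\nabla g|$. Its shape operator is the tangential part of $D^2g/|\nabla g|$, so it has operator norm at most $2$ and trace norm at most $2n$. For $z,z'\in\Gamma$ we have $|N(z)\cdot(z'-z)|\le|z'-z|^2$. This follows from Taylor's formula for $g$ if $|z'-z|<1$, and is trivial otherwise.

By Proposition \ref{prop:tube}, on $V=\{\dist(\cdot,\Gamma)\le1/4\}$ the signed distance $s$ to $\Gamma$ (negative in $A_0$) is $C^2$ and the nearest point projection $p$ is $C^1$. Extending $N$ by $N=\nabla s$, we have on $V$
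\begin{equation}\label{eq:V}
|D^2s|_\op\le4,\qquad\tfrac23|\xi-(\xi\cdot N)N|\le|Dp\,\xi|\le2|\xi|,\qquad|g|\ge\tfrac m2|s|.
\end{equation}
The last inequality holds because $\nabla g\cdot N\ge m-2m|s|\ge m/2$.

Fix $\delta=10^{-3}$. A compact $C^3$ hypersurface $M\subset\{|s|\le\delta\}$ is \emph{admissible} if $p:M\to\Gamma$ is a $C^1$ diffeomorphism and
\[
|S|_\op\le4,\qquad|S|_1\le8n.
\]
We orient $M$ so that $\nu\cdot N>0$.

\begin{lemma}\label{lem:geom}
If $M$ is admissible, then on $M$
\[
1-(\nu\cdot N)^2\le32\max_M|s|,\qquad\nu\cdot N\ge0.98,\qquad\nabla g\cdot\nu\ge0.97m.
\]
Moreover, $(x,t)\mapsto x+t\nu(x)$ is a diffeomorphism from $M\times(-\frac1{64},\frac1{64})$ onto the $\frac1{64}$-neighborhood of $M$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the restriction of $s$ to a complete unit speed geodesic of $M$. Then $|\varphi''|\le|D^2s|_\op+|S|_\op\le8$. Landau's inequality $|\varphi'|^2\le4\sup|\varphi|\sup|\varphi''|$ gives the first estimate, and hence the second. The third follows from $\nabla g(x)\cdot\nu\ge|\nabla g(p(x))|\,N\cdot\nu-2m\delta$.

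By \eqref{eq:V}, the differential of $(p|_M)^{-1}$ has norm at most $2$. So the retraction $(p|_M)^{-1}\circ p:V\to M$ has differential of norm at most $4$. If $x,x'\in M$ and $|x-x'|\le1/8$, the segment between them lies in $V$. They are therefore joined by a geodesic of $M$ of length at most $4|x-x'|$. Its acceleration is at most $4$, so
\[
|\nu(x)\cdot(x'-x)|\le32|x'-x|^2.
\]
This inequality is trivial when $|x-x'|>1/8$, and Proposition \ref{prop:tube} applies.
\end{proof}

\subsection{Curvature estimates}
We call $(r,\lambda_0,\lambda_1)$ \emph{admissible data} if $\lambda_i\in C^2(V)$ and
\begin{equation}\label{eq:data}
0<r\le\frac{\eta m}{n+L},\qquad|\lambda_i-\ell_i|+|\nabla(\lambda_i-\ell_i)|+|D^2(\lambda_i-\ell_i)|_1\le\eta m\quad\text{on }V.
\end{equation}
Since $m\le2L$, this implies
\begin{equation}\label{eq:small}
r\le2\eta,\qquad rn+r|\nabla\lambda_i|+r|D^2\lambda_i|_\op\le C\eta m.
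\end{equation}
On an admissible $M$, Lemma \ref{lem:geom} then gives
\begin{equation}\label{eq:q}
q:=(\nabla\lambda_0(y)-\nabla\lambda_1(x))\cdot\nu\ge(0.97-C\eta)m.
\end{equation}
The next lemma is the central estimate. It shows that a solution never reaches the edge of the admissible class.

\begin{lemma}\label{lem:apriori}
Let $M$ be an admissible solution of \eqref{eq:M} with admissible data. Then
\begin{equation}\label{eq:height}
\max_M|s|\le\frac{32r(n+L)+4\max_i\sup_V|\lambda_i-\ell_i|}{m}\le\frac\delta2.
\end{equation}
If the $\lambda_i$ are smooth, then also
\begin{equation}\label{eq:curv}
|S|_\op\le3,\qquad|S|_1\le6n.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: [Height]} We have $|\log\det(I+rS)|\le2r|S|_1\le16rn$. Hence \eqref{eq:M} gives $|g|\le16rn+rL+2\max_i\sup|\lambda_i-\ell_i|$ on $M$, and \eqref{eq:height} follows from \eqref{eq:V}.

\textbf{Step 2: [Differentiate the equation twice]} Let the data be smooth, so that $M$ is smooth by Proposition \ref{prop:ell}(a). Fix a point and an orthonormal basis $e_a$ of principal directions there. Put $b_i=r/(1+r\kappa_i)\in(0,2r]$. The concavity of $\log\det$ and the identity \eqref{eq:simons} give
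\[
\nabla_a\nabla_a\log\det(I+rS)\le\sum_ib_i\nabla_a\nabla_aS_{ii}
=\sum_ib_i\nabla_i\nabla_iS_{aa}+\kappa_a\sum_ib_i\kappa_i(\kappa_i-\kappa_a).
\]
Write $\nabla S_{aa}=\sum_k(\nabla_kS_{aa})e_k$. The Gauss, Weingarten and Codazzi equations give
\[
\nabla_a\nabla_ax=-\kappa_a\nu,\qquad\nabla_ay=(1+r\kappa_a)e_a,\qquad\nabla_a\nabla_ay=-\kappa_a(1+r\kappa_a)\nu+r\nabla S_{aa}.
\]
Therefore
\begin{align*}
\nabla_a\nabla_a\big(\lambda_1(x)-\lambda_0(y)\big)={}&D^2\lambda_1(x)_{aa}-(1+r\kappa_a)^2D^2\lambda_0(y)_{aa}\\
&+\kappa_aq+r\kappa_a^2\,\nabla\lambda_0(y)\cdot\nu-r\nabla\lambda_0(y)\cdot\nabla S_{aa}.
\end{align*}
Combining these formulas with \eqref{eq:M}, we obtain
\begin{equation}\label{eq:key}
\kappa_aq_a\le\big(D^2\lambda_0(y)-D^2\lambda_1(x)\big)_{aa}+\sum_ib_i\nabla_i\nabla_iS_{aa}+r\nabla\lambda_0(y)\cdot\nabla S_{aa},
\end{equation}
where
\[
q_a=q+r\kappa_a\nabla\lambda_0(y)\cdot\nu-r(2+r\kappa_a)D^2\lambda_0(y)_{aa}-\sum_ib_i\kappa_i(\kappa_i-\kappa_a).
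\]
In this step and the next we use only the weaker bounds $|S|_\op\le8$ and $|S|_1\le16n$. They show that the last sum is at most $Crn$ in absolute value. By \eqref{eq:small} and \eqref{eq:q}, we have $q_a\ge0.9m$ when $\eta$ is small.

\textbf{Step 3: [Positive curvatures]} Suppose that some curvature is positive somewhere. Choose a point where $\sum_i\kappa_i^+$ is maximal, and let $J=\{a:\kappa_a>0\}$ at that point. Extend the $e_a$ by parallel transport along geodesics issuing from it. For any orthonormal vectors we have $\sum_{a\in J}S(e_a,e_a)\le\sum_i\kappa_i^+$. So $\sum_{a\in J}S(e_a,e_a)$ has a local maximum at the chosen point, where consequently
\[
\sum_{a\in J}\nabla S_{aa}=0,\qquad\sum_{a\in J}\nabla_i\nabla_iS_{aa}\le0\quad\text{for each }i.
\]
Summing \eqref{eq:key} over $J$ and using Assumption \ref{ass:A}(iii) gives $0.9m\sum_i\kappa_i^+\le(2n+2\eta)m$. Hence $\sum_i\kappa_i^+\le3n$ on $M$.

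Next choose a point where the largest curvature $\kappa_1$ is maximal, and repeat the argument with $J=\{1\}$. Assumption \ref{ass:A}(i) gives $0.9m\kappa_1\le(2+2\eta)m$, so $\kappa_1\le3$.

\textbf{Step 4: [Negative curvatures]} Consider the compact immersed surface $M'=\{x+r\nu\}$, with normal $\nu'=-\nu$. Its curvatures are $\kappa_i'=-\kappa_i/(1+r\kappa_i)$, and
\[
1+r\kappa_i'=(1+r\kappa_i)^{-1},\qquad y+r\nu'=x.
\]
Thus $M'$ solves \eqref{eq:M} with $\lambda_0$ and $\lambda_1$ exchanged. The quantity $q$ is unchanged, and the shape operator of $M'$ satisfies the weaker bounds of Step 2. Steps 2 and 3 therefore give $\kappa_i'\le3$ and $\sum_i(\kappa_i')^+\le3n$. If $\kappa_i<0$ then $|\kappa_i|\le\kappa_i'$, and \eqref{eq:curv} follows.
\end{proof}

\subsection{Existence}

\begin{proposition}\label{prop:exist}
For every $0<r\le\eta m/(n+L)$, equation \eqref{eq:M} with $\lambda_i=\ell_i$ has an admissible solution $M$ satisfying \eqref{eq:height} and \eqref{eq:curv}. For nearby values of $r$ it extends to a family of admissible solutions $\{x+w_r(x)\nu(x):x\in M\}$, where $r\mapsto w_r$ is $C^1$ with values in $C^{2,1/2}(M)$.
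\end{proposition}

\begin{proof}
The elliptic constants in this proof may depend on $d$ and $r$. They serve only for compactness and do not affect $\eta$.

\textbf{Step 1: [Openness]} Let $M$ be an admissible solution, for admissible data, that satisfies \eqref{eq:curv}. By Proposition \ref{prop:ell}(a) it is $C^{3,1/2}$. Evaluate the left side of \eqref{eq:M} minus the right side on the surface $\{x+w\nu\}$. Since $\lambda_i\in C^2$, this defines a $C^1$ map of $(r,w)$, for small $w\in C^{2,1/2}(M)$, with values in $C^{0,1/2}(M)$. The first variations of $\nu$ and $S$ are $-\nabla w$ and $-\nabla^2w-wS^2$. So the derivative in $w$ at $w=0$ is
\[
w\mapsto-r\tr\big((I+rS)^{-1}\nabla^2w\big)-r\nabla\lambda_0(y)\cdot\nabla w+\Big(q-\sum_ib_i\kappa_i^2\Big)w.
\]
The last coefficient is at least $m/2$, and the operator is invertible by Proposition \ref{prop:ell}(c). The implicit function theorem gives solutions for nearby data, depending on $r$ in a $C^1$ way. They are $C^3$ by Proposition \ref{prop:ell}(a). They are admissible because \eqref{eq:height} and \eqref{eq:curv} are strictly stronger than the bounds defining admissibility.

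\textbf{Step 2: [Closedness]} Let $M_j$ be admissible solutions for smooth admissible data that converge in $\R\times C^2\times C^2$, with $r_j\to r>0$. By the proof of Lemma \ref{lem:geom}, their heights over $\Gamma$ are equi-Lipschitz and their tubular neighborhoods have a fixed width. So a subsequence converges to a graph $M$ over $\Gamma$. In finitely many fixed cylinders covering $M$, the $M_j$ are Cartesian graphs with uniform $C^2$ bounds.

In these cylinders \eqref{eq:M} is uniformly elliptic and concave in the second derivatives. Proposition \ref{prop:ell}(b) gives uniform $C^{2,\alpha}$ bounds, hence convergence in $C^2$. The limit solves \eqref{eq:M}, is $C^3$, and satisfies \eqref{eq:height}, \eqref{eq:curv} and $\nu\cdot N\ge0.98$. It is therefore admissible.

\textbf{Step 3: [Start the deformation]} Choose smooth $\lambda_i$ satisfying the second condition of \eqref{eq:data} with $\eta/2$ in place of $\eta$. If they are close enough to $\ell_i$ in $C^2$, then $M_*=\{\lambda_0=\lambda_1\}\cap V$ is smooth and $C^2$-close to $\Gamma$, and so it is admissible. The function
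\[
\log\det(I+r_*S)+\lambda_0(x+r_*\nu)-\lambda_1(x)
\]
tends to $0$ in $C^\infty(M_*)$ as $r_*\to0$. For small $r_*\in(0,r)$ it thus has a smooth extension $\theta$ to $V$ with $|\theta|+|\nabla\theta|+|D^2\theta|_1\le\eta m/2$. Then $M_*$ solves \eqref{eq:M} for the data $(r_*,\lambda_0,\lambda_1+\theta)$.

Move these data linearly to $(r,\lambda_0,\lambda_1)$. They remain smooth and admissible. By Lemma \ref{lem:apriori} and Steps 1 and 2, the set of parameters for which an admissible solution exists is open and closed. So there is one for $(r,\lambda_0,\lambda_1)$. Finally let $\lambda_i\to\ell_i$ in $C^2(V)$, and apply Step 2 and then Step 1.
\end{proof}

\section{Global minimizers on an explicit interval}\label{sec:global}

We call a family of hypersurfaces a \emph{classical solution} of the evolution equation if, locally in $\e$, it has a parametrization along which the position, normal and shape operator are $C^1$ in $\e$, and the $\e$-derivative of the left side of \eqref{eq:nec} vanishes at every point.

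\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let Assumption \ref{ass:A} hold, and set $\e_0=c\,mR^2/(n+LR)$. For $0<\e\le\e_0$ there are open sets $A_\e$, with $C^3$ boundaries $\Gamma_\e$, such that:
\begin{enumerate}[(a)]
\item $A_\e$ is a global minimizer of $\RR_\e$. Every minimizer agrees with $A_\e$ at all points of $\{\dist(\cdot,\Gamma)<R/200\}\setminus\Gamma_\e$, and at all points of $\R^d\setminus\Gamma_\e$ if $f_0\ne f_1$ a.e.
\item $\Gamma_\e$ satisfies \eqref{eq:nec} and has principal curvatures at most $4/R$ in absolute value. It is a graph $\{z+h_\e(z)N(z):z\in\Gamma\}$ with $|h_\e|\le C\e(n+LR)/(mR)$.
\item The family $\Gamma_\e$ is a classical solution of the evolution equation on $(0,\e_0]$. If $H$ is the sum of the principal curvatures of $\Gamma$, then uniformly on $\Gamma$
\begin{equation}\label{eq:v0}
\lim_{\e\to0}\frac{h_\e}\e=-\frac{\nabla\rho\cdot N+\rho H}{(\nabla f_0-\nabla f_1)\cdot N}.
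\end{equation}
\end{enumerate}
\end{theorem}

Formula \eqref{eq:v0} was derived formally in \cite{GTM}. The sign here is the one that agrees with their one-dimensional equation and their radial example. For $C^2$ densities this velocity need only be continuous, so one cannot ask for the flow to be jointly $C^2$ up to $\e=0$.

\begin{proof}
Take $R=1$ and $c=\eta/2$. In Steps 1 and 2, $M$ is any admissible solution of \eqref{eq:M} with $\lambda_i=\ell_i$. Let $t$ be the signed distance to $M$, negative on the side of $A_0$, and put $A_\e=\{t<\e\}$. By Lemma \ref{lem:geom} the safe sets of $A_\e$ are $\{t<0\}$ and $\{t>r\}$.

\textbf{Step 1: [Construct an attack]} Let $b=1/100$ and $\chi(t)=\big((1-t^2/b^2)_+\big)^2$. Define
\[
T(x+t\nu(x))=x+(t+r\chi(t))\nu(x)\qquad\text{for }x\in M,\ |t|<b,
\]
and let $T$ be the identity elsewhere. For small $\eta$ this is a $C^1$ diffeomorphism. It moves points by at most $r$ and maps $\{t>0\}$ onto $\{t>r\}$. With $\tilde f$ as in Lemma \ref{lem:cert}, along each normal segment we have
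\[
\log\frac{\tilde f}{f_1}(x+t\nu)=g(x+t\nu)+P(t),
\]
where
\[
P(t)=\ell_0(x+(t+r\chi)\nu)-\ell_0(x+t\nu)+\sum_i\log\Big(1+\frac{r\chi\kappa_i}{1+t\kappa_i}\Big)+\log(1+r\chi').
\]
Since $\chi(0)=1$ and $\chi'(0)=0$, equation \eqref{eq:M} says exactly that $\tilde f=f_1$ at $t=0$. On $(-b,b)$ the functions $\chi,\chi',\chi''$ are bounded by absolute constants, so
\[
|P'|\le Cr(m+L+|S|_1+1)\le C\eta m.
\]
On the other hand, $\frac d{dt}g(x+t\nu)\ge0.97m-2mb=0.95m$. Hence $\tilde f-f_1$ has strictly the sign of $t$ when $0<|t|<b$.

The tube $\{|t|<b\}$ contains $\{|s|\le\delta\}$. Outside this tube, $t<0$ therefore holds exactly on $A_0$, and $\tilde f=f_0$. We conclude that
\[
\RR_\e(A_\e)=\int_{\{t\ge0\}}f_1+\int_{\{t\le0\}}\tilde f=\int\min(f_1,\tilde f).
\]
By Lemma \ref{lem:cert}, $A_\e$ is a global minimizer.

\textbf{Step 2: [Uniqueness]} Let $A$ be any minimizer. The equality case of Lemma \ref{lem:cert} and \eqref{eq:ae} give
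\begin{equation}\label{eq:incl}
\{-b<t<0\}\subset E_A,\qquad\{r<t<b\}\subset F_A.
\end{equation}
So $A$ contains $\{-b<t<\e\}$ and misses $\{\e<t<b\}$. As $\{|s|<1/200\}\subset\{|t|<b\}$, this is the local assertion in (a). If $f_0\ne f_1$ a.e., the same argument gives $\{t<0\}\subset E_A$ and $\{t>r\}\subset F_A$, which is the global assertion.

Applied to the minimizer built from a second admissible solution, \eqref{eq:incl} shows that the height of that solution over $\Gamma$ is at least the height of $M$. By symmetry the two coincide. So for each $r$ there is exactly one admissible solution $M_r$.

\textbf{Step 3: [The evolution equation]} By uniqueness, the local families of Proposition \ref{prop:exist} consist of the surfaces $M_r$. Their position, normal and shape operator are thus $C^1$ in $r$. The same holds for $\Gamma_\e=\{x+\e\nu:x\in M_r\}$, whose shape operator is $S(I+\e S)^{-1}$. It satisfies \eqref{eq:nec} for every $\e$, and differentiating gives the evolution equation.

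As a level set of $t$, the surface $\Gamma_\e$ is $C^3$. For $0\le\tau\le\e$, the maps $x\mapsto p(x+\tau\nu)$ from $M_r$ to $\Gamma$ are local diffeomorphisms, because $\nu(x)\cdot N(x+\tau\nu)\ge0.98-4\tau>0$. They form a homotopy of coverings that starts at a diffeomorphism, so each is a diffeomorphism. Thus $\Gamma_\e$ is a graph over $\Gamma$. The bounds in (b) follow from \eqref{eq:height}, \eqref{eq:curv} and $m\le2L$.

\textbf{Step 4: [The initial velocity]} In this step the densities are fixed, $r\to0$, and error terms are uniform over $M_r$. Put $w=-(H+\nabla\ell_0\cdot N)/|\nabla g|$ on $\Gamma$. Given $\tau>0$, choose $\zeta\in C^\infty(\R^d)$ with $|\zeta-w|\le\tau$ on $\Gamma$.

Let $x$ maximize $s-r\zeta$ on $M_r$. At $x$ we have $N-r\nabla\zeta=(1+O(r))\nu$. The Laplace--Beltrami operator of $s-r\zeta$ is nonpositive there, that is,
\[
\tr_{T_xM_r}D^2(s-r\zeta)\le(1+O(r))\tr S.
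\]
Since $s=O(r)$ on $M_r$, this gives $\tr S\ge H(p(x))-o(1)$. Expanding \eqref{eq:M} at $x$ yields
\[
0=s(x)|\nabla g(p(x))|+r\big(\tr S+(\nabla\ell_0\cdot N)(p(x))\big)+O(r^2).
\]
Hence $s(x)/r\le w(p(x))+o(1)$. By the choice of $x$, it follows that $s/r\le w\circ p+2\tau+o(1)$ on all of $M_r$. A minimum point gives the matching lower bound. As $\tau$ is arbitrary, $s/r-w\circ p\to0$ uniformly on $M_r$.

Lemma \ref{lem:geom} gives $\nu\cdot N\to1$, so $s(x+\e\nu)=s(x)+\e+o(\e)$. Therefore
\[
\frac{h_\e}\e\to2w+1=-\frac{2H+\nabla(\ell_0+\ell_1)\cdot N}{\nabla g\cdot N}.
\]
This is \eqref{eq:v0}, because $f_0=f_1=\rho/2$ on $\Gamma$.
\end{proof}

\subsection{Simple example}
The next example shows that $\e_0$ has the right dependence on all four parameters. Assumption \ref{ass:A} forces $L\ge m/2$, so the restriction $L\ge6m$ below concerns only a constant factor.

\begin{example}\label{ex:sharp}
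Fix an integer $n\ge1$, and $m>0$ and $L\ge6m$. Take $d=n$ and, by scaling, $R=1$. Let $B_k$ be the ball of radius $k$ about the origin, and put
\[
g=\tfrac m2(|x|^2-4),\qquad f_0=Z^{-1}e^{(L-3m)x_1}\one_{B_{12}},\qquad f_1=f_0\,e^{-g}\one_{B_3},
\]
where $Z$ normalizes the total mass. Assumption \ref{ass:A} holds with $A_0=B_2$ and the given constants.

Let $\theta=6m/(n+L)\le1$ and $T(x)=x+\theta(x+6e_1)$. This map sends $B_3$ into $B_{12}$ and moves points of $B_3$ by at most $9\theta$. On $B_3$,
\[
\log\frac{\tilde f}{f_1}=n\log(1+\theta)+(L-3m)\theta(x_1+6)+g\ge\frac{\theta(n+L)}2-2m=m>0.
\]
Suppose that $\e\ge27m/(n+L)$. Lemma \ref{lem:cert} gives $\min\RR_\e=w_1=\RR_\e(\emptyset)$. For any minimizer $A$, the equality case and \eqref{eq:sep} give $\mu_1(E_A)=0$, and hence $\mu_0(F_A^c)=0$. So every minimizer misses $B_{12}$, and the Bayes region has disappeared entirely. In particular, Theorem \ref{thm:main} fails with $c=27$.
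\end{example}

\section{Global minimizers for large budgets and arbitrary norms}\label{sec:large}

The norm is now arbitrary. We write $x=(x',x_d)$ and $e=e_d$.

\begin{assumption}\label{ass:B}
The densities are positive and $C^1$ on $\R^d$. There are $\bar\e,m,L>0$ such that $D(x,y)=\nabla\ell_0(y)-\nabla\ell_1(x)$ satisfies
\[
D(x,y)\cdot e\ge m\quad\text{and}\quad|D(x,y)|\le L\qquad\text{whenever }\|x-y\|\le2\bar\e.
\]
\end{assumption}

Taking $x=y$ shows that $\{f_1>f_0\}=\{x_d<u_0(x')\}$ for an $(L/m)$-Lipschitz function $u_0$. We set $v_0=u_0$.

\begin{example}
Let $\rho_i=P_i*\mathcal N(0,\sigma^2I)$, where the probability measures $P_i$ are supported in disjoint compact convex sets $K_i$. Then $\sigma^2\nabla\ell_i(x)+x$ is a posterior mean, and so lies in $K_i$. Choose $\xi$ of dual norm one with $\xi\cdot(c_0-c_1)\ge\dist(K_0,K_1)$ for all $c_i\in K_i$. Then $D$ is bounded when $x-y$ is, and
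\[
\sigma^2\,\xi\cdot D(x,y)\ge\dist(K_0,K_1)-\|x-y\|.
\]
After a rotation of coordinates, Assumption \ref{ass:B} holds for every $\bar\e<\frac12\dist(K_0,K_1)$, whatever $d$, $\sigma$ and the priors are.

This range cannot be enlarged. If $P_i=\delta_{c_i}$ and $2\e\ge\|c_0-c_1\|$, Lemma \ref{lem:cert} with $T(x)=x+c_0-c_1$ shows that a constant classifier is optimal.
\end{example}

\subsection{Weak necessary conditions}
Given continuous $u,v:\R^{d-1}\to\R$, put $E=\{x_d<u(x')\}$ and $F=\{y_d>v(y')\}$. Let $\sigma_1$ be the measure $f_1(x',u(x'))\,dx'$ on $\partial E$, and let $\sigma_0$ be the measure $f_0(y',v(y'))\,dy'$ on $\partial F$. We call $(u,v)$ \emph{balanced} at budget $\e$ if
\begin{equation}\label{eq:weak}
\dist(E,F)\ge r,\quad\text{and }\sigma_1,\sigma_0\text{ have a coupling }\gamma\text{ concentrated on }\{\|x-y\|\le r\}.
\end{equation}
This is a weak form of \eqref{eq:nec}. For smooth graphs and the Euclidean norm, the only possible partner of $x\in\partial E$ is $x+r\nu$, and the two graphs have parallel tangent planes at these points. The marginal condition then becomes $f_1(x)=f_0(x+r\nu)\det(I+rS)$, where $S$ is the shape operator of $\partial E$. This is \eqref{eq:nec} for the surface $\{x+\e\nu\}$.

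\begin{theorem}\label{thm:large}
Let Assumption \ref{ass:B} hold.
\begin{enumerate}[(a)]
\item For each $0<\e\le\bar\e$ there is exactly one balanced pair $(u_\e,v_\e)$. Both functions are $(L/m)$-Lipschitz. With $E,F$ the corresponding sets, a Borel set $A$ minimizes $\RR_\e$ if and only if
\begin{equation}\label{eq:between}
\{\dist(\cdot,E)<\e\}\subset A\subset\{\dist(\cdot,F)\ge\e\}.
\end{equation}
\item The map $\e\mapsto(u_\e,v_\e)$ is continuous on $[0,\bar\e]$ for locally uniform convergence.
\item If $d=2$ and the norm is Euclidean, then for each $0<\e\le\bar\e$ the two bounds in \eqref{eq:between} are the open and closed subgraphs of one $C^2$ function, whose graph satisfies \eqref{eq:nec} everywhere.
\end{enumerate}
\end{theorem}

By (a), the minimizer is unique up to degeneracy in the sense of \cite{F1}. For $d=1$, condition \eqref{eq:weak} reads $f_1(b-\e)=f_0(b+\e)$ with $b=u+\e$. The implicit function theorem then shows that the differential equation of \cite{GTM} gives the minimizer on all of $[0,\bar\e]$.

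The proof rests on a comparison with translates, obtained by reweighting an optimal attack.

\begin{lemma}\label{lem:comp}
Let $(E,F)$ and $(E',F')$ be the safe sets of two minimizers of $\RR_\e$. If $h\cdot D(x,y)>0$ whenever $\|x-y\|\le r$, then $E'-h\subset E$ and $F+h\subset F'$.
\end{lemma}

\begin{proof}
Integrating along $h$ gives
\begin{equation}\label{eq:ratio}
\frac{f_1(x+h)}{f_1(x)}<\frac{f_0(y+h)}{f_0(y)}\qquad\text{for }\|x-y\|\le r.
\end{equation}
Let $X=(E'-h)\setminus E$ and $Y=F\setminus(F'-h)$, and take $\pi$ from Lemma \ref{lem:plan}. The following two implications hold for $\pi$-a.e.\ $(x,y)$. If $x\in X$, then $y\in F$ because $x\notin E$, and $y+h\notin F'$ by \eqref{eq:sep}; so $y\in Y$. If $y\in Y+h$, then $x\in E'$ because $y\notin F'$, and $x-h\notin E$ by \eqref{eq:sep}; so $x\in X+h$.

The marginals of $\pi$ equal $\mu_1$ on $X$ and $\mu_0$ on $Y+h$. Therefore
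\[
\mu_0(Y+h)\le\mu_1(X+h)=\int_{x\in X}\frac{f_1(x+h)}{f_1(x)}\,d\pi\le\int_{x\in X}\frac{f_0(y+h)}{f_0(y)}\,d\pi\le\mu_0(Y+h).
\]
Since \eqref{eq:ratio} is strict, $X$ is null, and then so is $Y$. Now apply \eqref{eq:ae}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
\textbf{Step 1: [The safe sets are unique graphs]} Lemma \ref{lem:comp} applies to every $h$ in the open cone $\mathcal C=\{mh_d>L|h'|\}$. Safe sets are open, so letting $h\to0$ shows that all minimizers have the same safe sets $E$ and $F$. Moreover $E-\mathcal C\subset E$ and $F+\mathcal C\subset F$.

Suppose that $E=\emptyset$. By Lemma \ref{lem:plan}, the $x$-marginal of $\pi$ is then all of $\mu_1$. So $\mu_1(B_1-te)\le\mu_0(B_{1+r}-te)$ for all $t$, where the balls are those of $\|\cdot\|$. But for $x\in B_1$, $y=(1+r)x$ and $t>0$ we have
\[
\frac{f_0(y-te)}{f_1(x-te)}\le e^{-mt}\frac{f_0(y)}{f_1(x)}.
\]
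Changing variables gives $\mu_0(B_{1+r}-te)/\mu_1(B_1-te)\to0$ as $t\to\infty$, a contradiction. Thus $E\ne\emptyset$.

Exchanging the labels and replacing $e$ by $-e$ preserves the hypotheses, so $F\ne\emptyset$ as well. As $E$ and $F$ are disjoint, neither is $\R^d$. They are therefore the subgraph and supergraph of real-valued $(L/m)$-Lipschitz functions $u$ and $v$.

\textbf{Step 2: [Necessity]} We first check that $\sigma_0$ and $\sigma_1$ are finite. For $\|z\|\le r$, the bound on $|D|$ gives $\ell_1(x+z)\ge\ell_1(x)+\nabla\ell_0(x)\cdot z-L|z|$. Jensen's inequality on the symmetric set $B_r$ yields $f_1(x)\le K\mu_1(x+B_r)$, with $K$ independent of $x$. Take $x=(x',u(x'))$ and integrate in $x'$. Each point of $\R^d$ lies in $x+B_r$ for a set of $x'$ of uniformly bounded measure, so $\sigma_1$ is finite. The same holds for $\sigma_0$.

For $t>0$, let $\gamma_t$ be the restriction of $\pi/t$ to $\{x\in(E+te)\setminus E\}$. Its first marginal is $\mu_1/t$ on $(E+te)\setminus E$, which converges vaguely to $\sigma_1$ as $t\to0$. For $\gamma_t$-a.e.\ pair we have $y\in F$ and $y-te\notin F$. So the second marginal is at most $\mu_0/t$ on $F\setminus(F+te)$, which converges vaguely to $\sigma_0$.

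Both projections are proper on the closed set $\{\|x-y\|\le r\}$. A subsequential vague limit $\gamma$ thus has first marginal $\sigma_1$ and second marginal at most $\sigma_0$. In particular $\sigma_1(\R^d)\le\sigma_0(\R^d)$. By symmetry these finite masses are equal, so the second marginal is $\sigma_0$. Hence $(u,v)$ is balanced.

\textbf{Step 3: [Sufficiency]} Now let $(u,v)$ be any balanced pair, with sets $E,F$ and coupling $\gamma$. Put $\alpha=f_1(x+te)/f_1(x)$ and $\beta=f_0(y+te)/f_0(y)$. By Fubini's theorem and \eqref{eq:sep}, every $A$ satisfies
\[
\RR_\e(A)=\int\!\!\int_\R\big(\alpha\one_{x+te\notin E_A}+\beta\one_{y+te\notin F_A}\big)\,dt\,d\gamma\ge\int\!\!\int_\R\min(\alpha,\beta)\,dt\,d\gamma.
\]
We have $\alpha<\beta$ for $t>0$ and $\alpha>\beta$ for $t<0$. So the right side equals $\mu_1(E^c)+\mu_0(F^c)$.

Sets satisfying \eqref{eq:between} exist because $\dist(E,F)\ge r$. Their safe sets contain the open sets $E$ and $F$, so they attain the lower bound and are minimizers. Their safe sets must then equal $E$ and $F$ up to null sets. By continuity, $(u,v)$ is the pair of Step 1. Conversely, every minimizer has safe sets $E$ and $F$, and so satisfies \eqref{eq:between}. This proves (a).

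\textbf{Step 4: [Dependence on the budget]} For $\e\in[0,\bar\e]$, the pair $(E_\e,F_\e)$ given by $(u_\e,v_\e)$ maximizes $\mu_1(E)+\mu_0(F)$ among disjoint open sets at distance at least $2\e$. It is the only maximizer up to null sets. For $\e=0$ this is Bayes' rule. For $\e>0$ it follows from (a), since any such pair is contained in the safe sets of $\{\dist(\cdot,E)<\e\}$.

Let $\e_j\to\e$. Along a subsequence, each of $u_{\e_j}$ and $v_{\e_j}$ converges locally uniformly, either to a Lipschitz function or to $\pm\infty$. The limiting sets are competitors at budget $\e$, and the masses converge by dominated convergence. For fixed $t>0$, the inclusion $F_\e+\mathcal C\subset F_\e$ gives $\dist(E_\e,F_\e+te)>2\e$. Thus $(E_\e,F_\e+te)$ is a competitor at $\e_j$ for large $j$. Letting $j\to\infty$ and then $t\to0$ shows that the limiting pair is a maximizer. It is therefore $(E_\e,F_\e)$, which proves (b).

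\textbf{Step 5: [The plane]} Let $c(z)=\sqrt{r^2-z^2}$. Since $\dist(E,F)\ge r$,
\begin{equation}\label{eq:cap}
v(t)-u(s)\ge c(t-s)\qquad\text{for }|t-s|<r.
\end{equation}
Let $x=(s,u(s))$ and $y=(t,v(t))$ form a pair in the support of $\gamma$. Then $|x-y|=r$, and the open disc $B(y,r)$ misses $x-\mathcal C\subset E$. So $(y-x)\cdot h\ge0$ for all $h\in\mathcal C$, which forces $y_2>x_2$. Hence $|t-s|<r$ and equality holds in \eqref{eq:cap}.

Two such pairs cannot have $s<\tilde s$ and $t>\tilde t$. Otherwise strict concavity would give
\[
c(\tilde t-s)+c(t-\tilde s)>c(t-s)+c(\tilde t-\tilde s)=v(t)+v(\tilde t)-u(s)-u(\tilde s),
\]
contradicting \eqref{eq:cap}. So $\gamma$ is the monotone coupling of two finite measures on $\R$ with positive continuous densities. Its support is the graph of an increasing $C^1$ diffeomorphism $\tau$, and
\begin{equation}\label{eq:tau}
f_0(\tau(s),v(\tau(s)))\,\tau'(s)=f_1(s,u(s)).
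\end{equation}

Equality in \eqref{eq:cap} at $t=\tau(s)$ gives $u'(s)=c'(\tau(s)-s)$ wherever $u$ is differentiable. The right side is $C^1$ and $u$ is Lipschitz, so $u\in C^2$. It follows that $y=x+r\nu$ and $\tau'=1+r\kappa$, where $\kappa$ is the curvature of $\partial E$.

The curve $z=x+\e\nu$ has velocity $(1+\e\kappa)(1,u')$, with $1+\e\kappa>1/2$. It is thus an entire graph with $C^1$ slope, and \eqref{eq:tau} is \eqref{eq:nec} for this graph. For $a>0$, the point $z-ae$ is at distance $\e$ from the interior point $x-ae$ of $E$. Likewise $z+ae$ is at distance $\e$ from the interior point $y+ae$ of $F$. Since $z$ is at distance exactly $\e$ from both $E$ and $F$, this identifies the two bounds in \eqref{eq:between}.
\end{proof}

\subsection{Singularities in higher dimension}

\begin{proposition}\label{prop:sing}
For every $d\ge3$ there are smooth positive densities, satisfying Assumption \ref{ass:B} for the Euclidean norm, such that $u_{\bar\e}$ is not $C^1$.
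\end{proposition}

If a minimizer had a $C^2$ signed distance function within distance $2\bar\e$ of its boundary, then $u_{\bar\e}$ would be $C^2$. So for these densities no minimizer has the regularity under which \eqref{eq:nec} is derived in \cite[Proposition 6.2]{GTM}, although the minimizer is unique up to degeneracy for all $\e\le\bar\e$. The weak formulation \eqref{eq:weak} is therefore needed.

\begin{proof}
\textbf{Step 1: [The densities]} Take $r=2\bar\e=3$. Listing only the coordinates $1$, $2$ and $d$, with all others zero, set
\[
x^\pm=(\pm2,0,0),\qquad y^\pm=(0,\pm2,1).
\]
Let $\mathcal K=\{h:3|h'|\le h_d\}$. Each of the four differences between a point $y^\pm$ and a point $x^\pm$ has length $3$, and has nonnegative inner product with every $h\in\mathcal K$. So the sets $\hat E=\{x^+,x^-\}-\mathcal K$ and $\hat F=\{y^+,y^-\}+\mathcal K$ are at distance $3$.

Let $\alpha_j$ and $\beta_j$ be mollifications of $\one_{\hat E}$ and $\one_{\hat F}$ at scale $1/j$, and put
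\[
f_1^j=Z_j^{-1}(\alpha_j+1/j)\exp(-|x+3e|^2/2),\qquad f_0^j=Z_j^{-1}(\beta_j+1/j)\exp(-|x-3e|^2/2).
\]
The normalizing constants $Z_j$ have a positive limit. Along any $h\in\mathcal K\setminus\{0\}$, the function $\alpha_j$ is nonincreasing and $\beta_j$ is nondecreasing. Hence $h\cdot D(x,y)\ge6h_d-3|h|>0$ for $|x-y|\le3$. For each $j$, $D$ is also bounded on this set. So Assumption \ref{ass:B} holds, with $m=3$. By Lemma \ref{lem:comp}, the corresponding functions $u^j=u_{\bar\e}$ are $3$-Lipschitz for all $j$.

\textbf{Step 2: [Pass to the limit]} The optimal risk is at most $\mu_1^j(\hat E^c)+\mu_0^j(\hat F^c)$, which tends to $0$. So every ball in $\hat E$ meets the safe set $E^j$ for large $j$, and similarly for $\hat F$ and $F^j$. Thus $x^\pm$ are limits of points of $E^j$, and $y^\pm$ are limits of points of $F^j$. In particular the $u^j$ are locally uniformly bounded.

Suppose that infinitely many $u^j$ are $C^1$. A subsequence of these converges locally uniformly to some $u$. The closed subgraph of $u$ contains $x^\pm$ and misses the open balls $B(y^\pm,3)$. Near $a=(x^+)'$ we therefore have
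\[
u(x')\le c_\pm(x'):=1-\sqrt{9-|x'-(y^\pm)'|^2},
\]
with equality at $a$. The gradients of $c_\pm$ at $a$ are $2e_1\mp2e_2$. The function $u-\frac12(c_++c_-)-|x'-a|^2$ has a strict local maximum at $a$. With $u^j$ in place of $u$, it has local maxima at points $a_j\to a$, where $\nabla u^j(a_j)\to2e_1$. So the points $x_j=(a_j,u^j(a_j))$ tend to $x^+$, and the normals $\nu_j$ there tend to $(-2,0,1)/\sqrt5$.

\textbf{Step 3: [Contradiction]} The point $x_j$ lies in the support of $\sigma_1$, so by \eqref{eq:weak} it is at distance $3$ from some $y_j\in\partial F^j$. The open ball $B(y_j,3)$ misses $E^j$. Since $u^j$ is $C^1$, this forces $y_j=x_j+3\nu_j$. Hence
\[
\nu_j\cdot(z-x_j)\le|z-x_j|^2/6\qquad\text{for all }z\in E^j.
\]
Taking $z=z_j\to x^-$ gives $8/\sqrt5\le8/3$, which is false. So $u^j$ fails to be $C^1$ for all large $j$.
\end{proof}

\section{Conclusion}\label{sec:concl}

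The flow from a non-degenerate Bayes boundary exists and is globally optimal up to a budget of order $mR^2/(n+LR)$, and no longer interval can be guaranteed from these parameters. Under monotonicity, a weak form of the necessary condition determines the minimizers with no smallness restriction. Some questions remain.
\begin{enumerate}
\item For $d\ge2$ we have shown that the path of Theorem \ref{thm:large} is continuous in $\e$, but not that it is differentiable. It solves the integrated equation \eqref{eq:weak}. Does it have a velocity?
\item The singular densities of Proposition \ref{prop:sing} are not given as Gaussian mixtures. Can Gaussian-smoothed separable data develop singularities below the margin?
\item Theorem \ref{thm:main} is Euclidean. For $\ell^\infty$ attacks, is the minimizer near a closed non-degenerate Bayes boundary unique up to degeneracy?
\end{enumerate}

\appendix
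\section{The signed distance function and elliptic estimates}

The following facts are classical; see \cite[Theorems 4.8 and 4.18]{Fed} and \cite[Section 14.6]{GT}.

\begin{proposition}\label{prop:tube}
Let $\Sigma$ be a compact $C^k$ hypersurface, $k\ge2$, with unit normal $\nu$ and shape operator $S$. Suppose that $|\nu(x)\cdot(x'-x)|\le|x'-x|^2/(2a)$ for all $x,x'\in\Sigma$. Then $(x,t)\mapsto x+t\nu(x)$ is a $C^{k-1}$ diffeomorphism from $\Sigma\times(-a,a)$ onto the open $a$-neighborhood of $\Sigma$, with Jacobian $\det(I+tS)$. The coordinate $x$ is the nearest point of $\Sigma$, and $t$ is the signed distance, which is $C^k$. On $\nu^\perp$ we have $Dx=(I+tS)^{-1}$ and $D^2t=S(I+tS)^{-1}$, and both vanish on $\nu$.
\end{proposition}

On a smooth hypersurface of $\R^d$, the Gauss and Codazzi equations give Simons' commutation formula \cite{Sim}. In an orthonormal basis of principal directions, and without summation, it reads
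\begin{equation}\label{eq:simons}
\nabla_a\nabla_aS_{ii}=\nabla_i\nabla_iS_{aa}+\kappa_a\kappa_i(\kappa_i-\kappa_a).
\end{equation}

The next statements are, respectively, Lemma 17.16, Theorem 17.14 (the Evans--Krylov estimate), and a standard consequence of the Schauder theory and maximum principle in \cite{GT}.

\begin{proposition}\label{prop:ell}
Consider an equation $\mathcal F(x,u,Du,D^2u)=0$ that is elliptic along its solution $u$.
\begin{enumerate}[(a)]
\item If $u\in C^2$ and $\mathcal F\in C^{k,\alpha}$, with $k\ge1$ and $0<\alpha<1$, then $u\in C^{k+2,\alpha}$ in the interior.
\item Let $u\in C^4$ and $\mathcal F\in C^2$, with $\mathcal F$ uniformly elliptic and concave in its matrix argument on a convex set containing the range of $D^2u$. Then $u$ satisfies an interior $C^{2,\alpha}$ estimate for some $\alpha>0$. The exponent and the bound depend only on the dimension, the domains, the ellipticity constants, $\|u\|_{C^2}$, and bounds on the first and second derivatives of $\mathcal F$.
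\item On a compact $C^{3,\alpha}$ hypersurface, an operator $-a^{ij}\nabla_i\nabla_j+b\cdot\nabla+c$ with $C^{0,\alpha}$ coefficients, $(a^{ij})>0$ and $c>0$ is an isomorphism from $C^{2,\alpha}$ onto $C^{0,\alpha}$.
\end{enumerate}
\end{proposition}

\begin{thebibliography}{MMS26}

\bibitem[BCM19]{BCM} A.~N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}, 2019.

\bibitem[BGM23]{BGM} L. Bungert, N. Garc\'ia Trillos and R. Murray. The geometry of adversarial training in binary classification. \emph{Inf. Inference} 12, 2023. arXiv:2111.13613.

\bibitem[BLS24]{BLS} L. Bungert, T. Laux and K. Stinson. A mean curvature flow arising in adversarial training. arXiv:2404.14402.

\bibitem[CNS86]{CNS} L. Caffarelli, L. Nirenberg and J. Spruck. Nonlinear second order elliptic equations IV. Starshaped compact Weingarten surfaces. In \emph{Current Topics in Partial Differential Equations}, Kinokuniya, 1986.

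\bibitem[Fed59]{Fed} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.

\bibitem[Fra24a]{F1} N.~S. Frank. A notion of uniqueness for the adversarial Bayes classifier. arXiv:2404.16956.

\bibitem[Fra24b]{F2} N.~S. Frank. Adversarial consistency and the uniqueness of the adversarial Bayes classifier. arXiv:2404.17358.

\bibitem[FN23]{FN} N.~S. Frank and J. Niles-Weed. The adversarial consistency of surrogate risks for binary classification. \emph{NeurIPS}, 2023.

\bibitem[GM22]{GTM} N. Garc\'ia Trillos and R. Murray. Adversarial classification: necessary conditions and geometric flows. \emph{J. Mach. Learn. Res.} 23, 2022. Numbering follows arXiv:2011.10797.

\bibitem[GT01]{GT} D. Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem[Loe09]{Loe} G. Loeper. On the regularity of solutions of optimal transportation problems. \emph{Acta Math.} 202, 2009.

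\bibitem[Mer18]{Mer} G. Mercier. Continuity results for TV-minimizers. \emph{Indiana Univ. Math. J.} 67, 2018.

\bibitem[MM24]{MM} R. Morris and R. Murray. Uniform convergence of adversarially robust classifiers. arXiv:2406.14682.

\bibitem[MMS26]{MMS} R. Morris, R. Murray and K. Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955.

\bibitem[PJ20]{PJ} M.~S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. \emph{ICML}, 2020.

\bibitem[Sim68]{Sim} J. Simons. Minimal varieties in Riemannian manifolds. \emph{Ann. of Math.} 88, 1968.

\end{thebibliography}

\end{document}
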